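\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathcal{I}}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{On Estimation of the Relative Risk and Risk Difference\\ from Case-Control Data Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Case-control data are generally held to determine only odds ratios, unless the prevalence is known or the disease is rare. We show that every collapsible effect measure is identified from such data as soon as one risk factor does not modify it. For semiparametric models of the relative risk and risk difference we construct an estimator that needs no sampling fractions and is doubly robust with respect to the same odds product and propensity score models as in a cohort. It is root-$n$ asymptotically normal uniformly through the null, where the prevalence itself is not identified. We derive the efficiency bound, and prove that probit and complementary log-log models admit no such estimator.
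\end{abstract}

\section{Introduction}

The odds ratio (OR) owes its place in epidemiology to two properties. First, it is variation independent of the baseline risk, so that logistic regression has an unconstrained parameter space. Second, it is unchanged by sampling on the outcome, so that the same regression can be fitted to a case-control study \citep{cornfield,prentice}. Many investigators would nonetheless prefer a collapsible measure, such as the relative risk (RR) or the risk difference (RD):
\[
\RR(v)=p_1(v)/p_0(v),\qquad \RD(v)=p_1(v)-p_0(v).
\]
Here $p_a(v)=P(Y=1\mid A=a,V=v)$, the outcome $Y$ and exposure $A$ are binary, and $V$ is a covariate vector.

\citet{rrw} showed that the first property is no reason to prefer the OR. They studied the semiparametric model
\begin{equation}\label{eq:model}
\theta(V)=\alpha^TW,
\end{equation}
where $W$ is a known function of $V$, and $\theta$ is $\log\RR$ or $\log\{(1+\RD)/(1-\RD)\}$. They found that the odds product $p_0p_1/\{(1-p_0)(1-p_1)\}$ is an unconstrained nuisance parameter. They also gave an estimator for cohort data that is consistent if either a model for the odds product or a model for the propensity score $e(V)=P(A=1\mid V)$ is correct. For case-control studies they appeal to prior knowledge of the sampling probabilities or to auxiliary data. In this article we show that neither is needed.

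The current approaches to the RR and RD in case-control studies are of four kinds. One may assume that the disease is rare \citep{cornfield,liu}, supply the prevalence \citep{manski,vdl}, draw the controls from the whole cohort or from risk sets \citep{greenland}, or settle for bounds \citep{king,jun,coston}. There is an old observation that points to a fifth: a fully parametric model that is not of logistic type can formally identify the prevalence \citep{cosslett,hsieh}. Restrictions on the covariate law can do so too \citep{chatterjee}. This observation is the closest precedent for our work. Three problems stand in the way of using it.
\begin{enumerate}
\item[\bf (I)] {\bf Uncertain identification}: one needs to know for which measures and populations identification holds when the baseline risk is unspecified.
\item[\bf (II)] {\bf A singularity at the null}: when $\alpha=0$, model \eqref{eq:model} says nothing about the prevalence. Joint estimation of the two then has the weak identification structure under which Wald intervals are in general invalid \citep{andrews}.
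\item[\bf (III)] {\bf Dependence on nuisance models}: an estimate of prevalence that rests on the functional form of the baseline risk is fragile; see \citet{hastie} for a related design.
\end{enumerate}

Our starting point is the elementary identity
\begin{equation}\label{eq:start}
\OR=\RR+(\RR-1)\,\frac{p_1}{1-p_1}.
\end{equation}
Across strata that share a relative risk, the OR is a linear function of the odds among the exposed, and the RR is its \emph{intercept}. Case-control sampling multiplies all odds by one unknown constant. This changes the slope of the line and leaves the intercept alone.

We show that every collapsible measure is an intercept of this kind, and that two strata with the same effect and different baseline risks always identify it. This solves (I). To solve (II) we never estimate the prevalence: we treat the slopes as free parameters, which embeds the singular model in a regular one. To solve (III) we construct a doubly robust estimator in the larger model. We also show that the enlargement costs no efficiency at the null, and that (II) has no such solution for the probit and complementary log-log links. All of this takes the effect model as given, and we quantify that dependence in Section~\ref{sec:discuss}.

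Section~\ref{sec:ident} treats identification and introduces the enlarged model. Section~\ref{sec:semi} develops semiparametric estimation. Section~\ref{sec:num} gives two numerical illustrations, and Section~\ref{sec:discuss} concludes. Proofs of the theorems are in the supplementary materials.

\section{Identification and model specification}\label{sec:ident}

Assume that $e(V),p_0(V),p_1(V)\in(0,1)$, and write $o_a=p_a/(1-p_a)$. We observe independent random samples of $n_1$ cases from $P(\cdot\mid Y=1)$ and $n_0$ controls from $P(\cdot\mid Y=0)$, with $n=n_0+n_1$. Let $Q$ be the mixture of these two laws with weights $n_1/n$ and $n_0/n$. Then
\[
dP\propto\lambda^Y dQ,\qquad \lambda=\frac{P(Y=1)}{P(Y=0)}\,\frac{n_0}{n_1}.
\]
The populations with the same case and control laws as $P$ are obtained by varying $\lambda$ over $(0,\infty)$, which multiplies all the odds $o_a(v)$ by a constant. A quantity is \emph{identified} if it is the same in all such populations that obey the model.

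By an \emph{effect measure} we mean a continuous function $M(p_0,p_1)$ on $(0,1)^2$ that is strictly increasing in $p_1$ and constant on the diagonal. It is \emph{collapsible} if its level sets are convex, so that pooling unconfounded strata with a common value preserves that value. It is known that this amounts to having straight contours in the L'Abb\'e plot \citep{kenah}. The following normal form extends \eqref{eq:start}.

\begin{theorem}\label{thm:form}
An effect measure is collapsible if and only if it is a continuous, strictly increasing function of the unique solution $\psi\in(0,\infty)$ of
\begin{equation}\label{eq:form}
\OR=\psi+\mu(\psi)\,o_1+\nu(\psi)/o_0 ,
\end{equation}
for some functions $\mu,\nu$ such that $\mu(1)=\nu(1)=0$, $\mu(\psi)+\nu(\psi)=\psi-1$, and both $\mu(\psi)/\min(1,\psi)$ and $\nu(\psi)/\min(1,\psi)$ are nondecreasing.
\end{theorem}

Multiplying \eqref{eq:form} by $p_0(1-p_1)$ gives the equivalent equation
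\begin{equation}\label{eq:line}
p_1-p_0=\mu p_0+\nu(1-p_1).
\end{equation}
Take $\mu=c(\psi-1)$ and $\nu=(1-c)(\psi-1)$. Then $c=1$ gives $\psi=\RR$, and $c=1/2$ gives $\psi=(1+\RD)/(1-\RD)$. In both cases $\log\psi$ is the function $\theta$ in \eqref{eq:model}. The survival ratio and the switch relative risk of \citet{switch} are further examples.

The next theorem assumes no functional form. It supposes only that the effect modifiers $W$ do not account for all the variation in baseline risk.

\begin{theorem}\label{thm:ident}
Fix any collapsible measure, and consider the model in which $\psi(V)$ is an unspecified function of $W$. Let $\mathcal E$ be the event that $\psi\ne1$ and $\var\{p_0(V)\mid W\}>0$.
\begin{enumerate}
\item[(a)] If $P(\mathcal E)>0$, then the whole population law is identified, including $\psi$, the absolute risks and the prevalence.
\item[(b)] If $P(\mathcal E)=0$, then $\psi$ is identified if and only if $\psi=1$ almost surely.
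\item[(c)] Suppose that the sampling fractions of cases and controls are unknown positive functions of $W$, as under frequency matching. Then $\psi(w)$ remains identified at almost every $w$ with $\var\{p_0(V)\mid W=w\}>0$.
\end{enumerate}
\end{theorem}

We now specialize to \eqref{eq:model} and express it through the sample law. Put
\[
\pi_{ay}(V)=Q(A=a,Y=y\mid V),\qquad u=\frac{\pi_{11}}{\pi_{10}}=\frac{o_1}{\lambda},\qquad r=\frac{\pi_{00}}{\pi_{01}}=\frac{\lambda}{o_0}.
\]
Then \eqref{eq:form} reads $ur=\psi+mu+lr$, with $m=\lambda\mu$ and $l=\nu/\lambda$. Let $s(z)=(e^z-1)/z$, with $s(0)=1$. For $\eta=(\alpha,\xi,\zeta)$ define
\[
\psi_\eta=e^{\alpha^TW},\qquad m_\eta=s(\alpha^TW)\,\xi^TW,\qquad l_\eta=s(\alpha^TW)\,\zeta^TW .
\]
With $B=(1,u,r)^T$ and $b_\eta=(\psi_\eta,m_\eta,l_\eta)^T$, model \eqref{eq:model} says that
\begin{equation}\label{eq:big}
ur=B^Tb_\eta
\end{equation}
for some $\eta$ of the form
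\begin{equation}\label{eq:cone}
\eta(\alpha,\lambda)=\big(\alpha,\ c\lambda\alpha,\ (1-c)\alpha/\lambda\big).
\end{equation}
The set \eqref{eq:cone} is a cone with its vertex at the null, which is the source of problem (II). The \emph{enlarged model} is \eqref{eq:big} with $\eta$ unrestricted. For the RR we set $l=0$ throughout, and delete $\zeta$ and the third coordinates of $B$ and $b_\eta$.

The odds product of \citet{rrw} suits this setting for two reasons. First, the sample log odds product $\phi=\log(u/r)$ differs from its population value by the constant $2\log\lambda$. Hence, if $Z$ is a function of $V$ that includes an intercept, the model
\begin{equation}\label{eq:op}
\phi(V)=\beta^TZ
\end{equation}
holds in the sample exactly when it holds in the population. Second, $\phi$ remains variation independent of all the parameters of the enlarged model. For any $\psi>0$ and any real $m,l,\phi$, the equations $ur=\psi+mu+lr$ and $u/r=e^\phi$ have the unique positive solution
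\begin{equation}\label{eq:inverse}
u=e^{(L+\phi)/2},\quad r=e^{(L-\phi)/2},\qquad
L=\log\psi+2\operatorname{arcsinh}\frac{me^{\phi/2}+le^{-\phi/2}}{2\sqrt\psi},
\end{equation}
as one sees on dividing the first equation by $\sqrt{\psi ur}$. Thus $\vt_1=(\eta,\beta)$ indexes a smooth, unconstrained prospective log-likelihood
\[
\ell(\vt_1)=A\{Y\log u-\log(1+u)\}+(1-A)\{(1-Y)\log r-\log(1+r)\}.
\]
Setting $\xi=\zeta=0$ gives a logistic regression.

We end this section with three extensions of Theorem~\ref{thm:ident}. First, model \eqref{eq:model} is informative even if $W=V$. Suppose that a second population in the model has coefficient $\alpha'$ and odds multiplied by $k\neq1$. By Lemma~\ref{lem:cross}, $(\alpha,\alpha',k)$ determines $p_0(V)$ wherever $\alpha^TW\neq0$. So identification can fail only if the baseline risk on that set belongs to a particular finite-dimensional family.

Second, consider a structural nested mean model \citep{robins} on a collapsible scale, with binary exposures $A_k$, histories $V_k$, sequential ignorability and positivity. Suppose that each blip depends only on a function $W_k$ of $V_k$, and that $P(Y=1\mid V_k,A_k=0)$ has almost surely positive variance given $W_k$. Then all the blips are identified. Indeed, let $k$ be the last time at which $P(Y=1\mid V_k,A_k)$ depends on $A_k$; this time is determined by $Q$. By backward induction in the g-formula, the later blips are null and blip $k$ contrasts the observed risks given $V_k$. Theorem~\ref{thm:ident}(a) now applies. If there is no such $k$, all blips are null.

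Third, a constant RR is identified even under unknown nondifferential misclassification of $Y$, provided that $p_0(V)$ takes at least three values and sensitivity plus specificity exceeds one. The observed odds are then an unknown increasing M\"obius transformation of the true odds. Three strata determine the M\"obius map from observed unexposed odds to observed exposed odds. This map is conjugate to $o\mapsto\psi o/\{1-(\psi-1)o\}$, so its squared trace divided by its determinant is $(1+\psi)^2/\psi$. The direction of the association distinguishes $\psi$ from $1/\psi$.

\section{Semiparametric estimation}\label{sec:semi}

From now on expectations refer to $Q$, $\Pn$ is the average over all $n$ subjects, and a dot marks a true parameter value. Let $D_\eta=\partial b_\eta/\partial\eta^T$ and $D=D_{\dot\eta}$. We call $B$ \emph{separating} if
\[
B^T(b_\eta-b_{\dot\eta})=0\ \text{a.s.}\ \Longrightarrow\ \eta=\dot\eta,
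\qquad\quad
B^TDd=0\ \text{a.s.}\ \Longrightarrow\ d=0 .
\]
This is a condition on the spread of baseline risk, and it does not require an effect. Let $\mathcal F$ be the event that, given $W$, $\phi(V)$ has at least two support points (for the RR) or three (for the RD). Then $B$ is separating whenever $E[WW^T1_{\mathcal F}]$ is nonsingular. To see this, note that given $W$ the point $(u,r)$ lies on the hyperbola
\begin{equation}\label{eq:hyp}
(u-l)(r-m)=\psi+ml,
\end{equation}
where $\psi+ml=(1+\mu)(1+\nu)\ne0$. This curve meets any line at most twice, and a line $u=\text{constant}$ at most once. So on $\mathcal F$ the two hypotheses give $b_\eta=b_{\dot\eta}$ and $Dd=0$ respectively. Since $s>0$, each block of $\eta-\dot\eta$, or of $d$, is in turn orthogonal to $W$ on $\mathcal F$, and hence zero.

Our second working model concerns the \emph{population} propensity score:
\begin{equation}\label{eq:ps}
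\operatorname{logit}e(V)=\gamma^TX,
\end{equation}
where $X$ is a function of $V$ that includes an intercept. The \emph{union model} consists of the populations that satisfy \eqref{eq:model} and at least one of \eqref{eq:op} and \eqref{eq:ps}. By \eqref{eq:line}, $(1+\nu)(1-p_1)=1-p_0-\mu p_0$ and $(1+\nu)p_1=\psi p_0+\nu(1-p_0)$. Therefore
\begin{equation}\label{eq:cells}
\pi_{10}=t\,\pi_{01}(r-m),\qquad \pi_{11}=t\,\pi_{01}(\psi+lr),\qquad\text{where } t=\frac{e}{(1-e)(1+\nu)} .
\end{equation}

We first find the efficiency bound. Let $n_1/n$ converge in $(0,1)$, and let $Q$ be the limiting mixture. An estimator $T_n$ is \emph{regular and asymptotically linear} (RAL) if two conditions hold. The first is that $T_n-\dot\alpha=\Pn\chi+o_p(n^{-1/2})$ for a square integrable $\chi$ with $E[\chi\mid Y]=0$. The second is that $\sqrt n\{T_n-\alpha(P_\epsilon)\}$ has the same limit law under $P_\epsilon$, $\epsilon=n^{-1/2}$, for every smooth path in the model that starts from the given case and control laws.

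\begin{theorem}\label{thm:bound}
Suppose that $W$ is bounded, the $\pi_{ay}$ are bounded away from zero, and $B$ is separating. Define
\begin{align*}
S^*&=\omega\,D^TB\,\big[A\{Y-u(1-Y)\}+(1-A)\,t\,(u-l)(1-Y-rY)\big],\\
1/\omega&=|r-m|\,u(1+u)+t\,(u-l)^2\,r(1+r),
\end{align*}
and $\I=E[S^*S^{*T}]=E[\omega\,t\,\pi_{01}D^TBB^TD]$. Let $F$ be the Jacobian of \eqref{eq:cone} if $\dot\alpha\neq0$, and the identity matrix if $\dot\alpha=0$. Every RAL estimator of $\alpha$ in model \eqref{eq:model} has asymptotic variance at least the $\alpha$-block of
\[
F(F^T\I F)^{-1}F^T .
\]
If both \eqref{eq:op} and \eqref{eq:ps} hold, the same bound applies to estimators that are regular only in the union model.
\end{theorem}

In particular the bound is finite at the null. Our estimator is built from $S^*$ in three steps, none of which involves $\lambda$.

\emph{Step 1.} Let $\widehat\vt_1=(\widehat\eta_1,\widehat\beta)$ maximize $\Pn\ell(\vt_1)$. Write $\tilde u,\tilde r,\tilde B$ for the values that $\vt_1=(\eta_1,\beta)$ implies through \eqref{eq:inverse}.

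\emph{Step 2.} For $\vt_2=(\eta_2,\gamma)$ put $\tilde t=e^{\gamma^TX}/\{c+(1-c)\psi_{\eta_2}\}$, $\tilde l=l_{\eta_2}$ and
\[
G(\vt_2)=A\begin{pmatrix}1-Y\\ Y\end{pmatrix}-(1-A)\,\tilde t\begin{pmatrix}1-Y-m_{\eta_2}Y\\ \psi_{\eta_2}Y+l_{\eta_2}(1-Y)\end{pmatrix}.
\]
By \eqref{eq:cells}, $E[G(\dot\vt_2)\mid V]=0$ under \eqref{eq:ps}. Following \citet{bierens} and \citet{lavergne}, let $\widehat\vt_2$ minimize $n^{-2}\sum_{i,k}\kappa(V_i,V_k)G_i^TG_k$, where $\kappa(v,v')=\exp(-|v-v'|^2/2)$.

\emph{Step 3.} With $\vt=(\vt_1,\vt_2)$, define the residual $R(\eta;\vt)=R_0-R_1\tilde B^Tb_\eta$, where
\[
R_0=A\{Y-\tilde u(1-Y)\}+(1-A)\,\tilde t\,\{(\tilde u-\tilde l)(1-Y)+\tilde l\tilde rY\},\qquad R_1=(1-A)Y\tilde t .
\]
Let $\tilde\omega$ be $\omega$ evaluated at $(\tilde u,\tilde r,\tilde t,m_{\eta_1},l_{\eta_1})$. It is finite, because $\tilde r=m_{\eta_1}$ and $\tilde u=l_{\eta_1}$ together would contradict \eqref{eq:hyp}. Our estimator $\widehat\eta=(\widehat\alpha,\widehat\xi,\widehat\zeta)$ minimizes, at $\vt=\widehat\vt$,
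\begin{equation}\label{eq:loss}
\Pn\Big[\tilde\omega\Big\{\tfrac12R_1(\tilde B^Tb_\eta)^2-R_0\tilde B^Tb_\eta\Big\}\Big].
\end{equation}
The gradient of \eqref{eq:loss} is $-\Pn U$, where $U(\eta;\vt)=\tilde\omega D_\eta^T\tilde B\,R(\eta;\vt)$. The reason for this choice of residual is the exact identity
\begin{equation}\label{eq:bias}
\frac{E[R(\eta;\vt)\mid V]}{\pi_{01}}=\tilde t\,\tilde B^T(b_{\dot\eta}-b_\eta)+(r-m)(t-\tilde t)(u-\tilde u)+\tilde t\,(l-\tilde l)(r-\tilde r).
\end{equation}
Each of the last two terms is a product of an error from Step 1 and an error from Step 2.

To address problem (II) we let the population change with $n$. Let $Q_n$ be the sample law and $\eta_n$ the true parameter. We call \eqref{eq:op} model 1 and \eqref{eq:ps} model 2, and take all optimizations over fixed compact boxes.
\begin{enumerate}
\item[(C1)] $Q_n\to Q$ in total variation, $\pi_{ay}\ge\sigma>0$ under every $Q_n$, and $W$ is bounded. The $\eta_n$ converge to an interior point $\dot\eta$, and $B$ is separating under $Q$.
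\item[(C2)] $Z$ and $X$ are bounded, with $E[ZZ^T]$ and $E[XX^T]$ nonsingular. For $j=1$ or $j=2$, model $j$ holds for every $n$, and its true parameters converge to an interior point $\vt_j^*$.
\item[(C3)] The limiting criterion of the other model has a unique optimizer $\vt^*_{3-j}$, and $\tilde B$ evaluated at $\vt_1^*$ is separating.
\end{enumerate}
Condition (C3) holds automatically when both models are correct. Its first part is the usual requirement for a misspecified fit \citep{white}. Its second part asks in essence that the \emph{fitted} odds product vary given $W$, which the analyst can see.

\begin{theorem}\label{thm:dr}
Under {\rm (C1)--(C3)}, $\widehat\eta-\eta_n=(\Pn-Q_n)\chi+o_p(n^{-1/2})$ and
\[
\sqrt n\,(\widehat\eta-\eta_n)\rightsquigarrow N(0,\Sigma),\qquad \Sigma=E\{\var(\chi\mid Y)\},\qquad \chi=J^{-1}\big(U+K_jH_j^{-1}S_j\big).
\]
Here all functions are evaluated at $(\dot\eta,\vt^*)$, and
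\begin{gather*}
J=E[\tilde\omega R_1D^T\tilde B\tilde B^TD],\qquad K_j=E[\tilde\omega D^T\tilde B\,\partial R/\partial\vt_j^T],\qquad S_1=\partial\ell/\partial\vt_1,\qquad H_1=E[S_1S_1^T],\\
S_2=-E[\kappa(V,V')\nabla G'\mid V]^T\,G,\qquad H_2=E[\kappa(V,V')(\nabla G')^T\nabla G],
\end{gather*}
where $\nabla G=\partial G/\partial\vt_2^T$ and primes denote an independent draw from $Q$.

Furthermore, form
\[
\widehat\chi=\widehat J^{-1}\Big\{\widehat U+\sum_{i=1}^2\widehat K_i\big(\widehat H_i+n^{-1/4}\mathrm{Id}\big)^{-1}\widehat S_i\Big\}
\]
from sample averages at $(\widehat\eta,\widehat\vt)$. Its covariance matrix, pooled within cases and controls, is consistent for $\Sigma$ whichever model is correct.
\end{theorem}

The theorem allows $\alpha_n\to0$ at any rate, and it does not require $\lambda_n$ to converge. For the RR it includes the rare disease limit $\lambda_n\to0$. Along all these sequences the Wald interval for a contrast of $\alpha$ has its nominal asymptotic coverage, provided that the limiting variance is positive.

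\begin{remark}
The theorem of \citet{prentice} has an exact analogue. Under \eqref{eq:op}, the proof of Theorem~\ref{thm:dr} shows that $\widehat\vt_1$ has influence function $H_1^{-1}S_1$. Adding a constant to both sample logits changes $\xi$, $\zeta$ and the intercept in $\beta$, but not $\alpha$. Hence $Y-E[Y\mid A,V]=S_1^Td$ for a vector $d$ with zero $\alpha$-block, and $E[H_1^{-1}S_1Y]=d$. The $\alpha$-block of the influence function therefore has mean zero given $Y$, and the ordinary prospective standard errors for $\alpha$ are valid.
\end{remark}

\begin{remark}
Suppose that $W=1$ and that the effect is constant on \emph{some} collapsible scale. Then \eqref{eq:big} and \eqref{eq:cells} hold, and the constant $1+\nu$, which lies between $1$ and $\psi$, is absorbed by the intercept in $X$. The proof of Theorem~\ref{thm:dr} uses nothing else about the scale. Thus the three-parameter estimator is doubly robust for $\log\psi$ for every collapsible measure at once, without being told which one is constant.
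\end{remark}

The next theorem shows that the bound is attained. It also allows nonparametric nuisance estimators, with cross-fitting over a fixed number of folds stratified by $Y$ \citep{dml}. Norms are those of $L_2(Q_n)$.

\begin{theorem}\label{thm:eff}
Assume {\rm (C1)}. Suppose either that {\rm (C2)} holds for both models, or that $\tilde u,\tilde r,\tilde t,\tilde l,\tilde\omega$ in \eqref{eq:loss} are replaced by uniformly bounded, norm-consistent, cross-fitted estimators with
\[
\|\tilde t-t\|\,\|\tilde u-u\|+\|\tilde l-l\|\,\|\tilde r-r\|=o_p(n^{-1/2}).
\]
Then $\sqrt n(\widehat\alpha-\alpha_n)$ is asymptotically normal, with mean zero and variance the $\alpha$-block of $\I^{-1}$. This is the bound of Theorem~\ref{thm:bound} at the null, and at every $\dot\alpha$ for a constant RR. In any fixed population with $\dot\alpha\ne0$, the bound is attained by projecting $\widehat\eta$ onto \eqref{eq:cone} in the metric $\widehat J$.
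\end{theorem}

We claim no uniformity for the projected estimator, and recommend $\widehat\alpha$ for inference.

One might suspect that any non-logistic link would behave like the RR and RD. This is false. For a smooth link $g$ with $g'>0$, put $h(z)=1/\{p(1-p)g'(p)\}$ at $p=\operatorname{expit}(z)$.

\begin{theorem}\label{thm:links}
Consider the model $g\{p_1(V)\}-g\{p_0(V)\}=\alpha$, with unspecified baseline risk and prevalence. Suppose that $h'$ is bounded, is not identically zero, and tends to zero at $+\infty$ or at $-\infty$. Then there is no RAL estimator of $\alpha$ at any null law with $\pi_{ay}$ bounded away from zero, however much the baseline risk varies. The probit and complementary log-log links satisfy these conditions.
\end{theorem}

For the logit, log and identity links, $h(z)$ is $1$, $1+e^z$ and $2+e^z+e^{-z}$. Each has a constant term that can be recovered linearly after an unknown shift of $z$. The proof shows that the links in Theorem~\ref{thm:links} have none.

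\section{Numerical illustrations}\label{sec:num}

Both illustrations are direct calculations, not simulations. Table~\ref{tab:ex} gives the expected counts in a study with two equally large strata, baseline risks $0.1$ and $0.4$, $e=1/2$ and $\RR=2$. The Mantel--Haenszel odds ratio is $3.90$. The enlarged RR model is saturated here, and solving \eqref{eq:big} gives a ratio of differences between control-to-case ratios:
\begin{equation}\label{eq:wald}
\widehat{\RR}=\frac{540/100-360/400}{480/200-120/800}=2 .
\end{equation}
The delta method gives a standard error of $0.159$ on the log scale, and the 95\% interval $(1.46,2.73)$. The fitted slope is $m=0.6$, which also recovers the prevalence $0.375$.

\begin{table}[ht]
\centering
\caption{Expected counts for 1500 cases and 1500 controls when $\RR=2$.}\label{tab:ex}
\medskip
\begin{tabular}{lccccc}
\toprule
&\multicolumn{2}{c}{Unexposed}&\multicolumn{2}{c}{Exposed}&\\
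\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Stratum&Cases&Controls&Cases&Controls&OR\\
\midrule
Low risk&100&540&200&480&2.25\\
High risk&400&360&800&120&6.00\\
\bottomrule
\end{tabular}
\end{table}

Next we compare precision with that of an odds ratio analysis. Let $W=1$ and $\dot\alpha=0$, and put $q=Q(Y=1\mid V)$. Then $r=1/u$ and $\I=E[e(1-e)q(1-q)BB^T]$, while the bound for a constant log OR is $1/\I_{11}$. The ratio of the bound for $\log\RR$ to the bound for $\log\OR$ is therefore
\[
1+\mathrm{CV}^{-2},
\]
where CV is the coefficient of variation of $u$ under the law of $V$ weighted by $e(1-e)q(1-q)$. Suppose that under this law $\log u$ is normal with standard deviation $\tau$, regarded as a limit of truncated laws. The ratio is then $1/(1-e^{-\tau^2})$, and its counterpart for the RD model is $1/\{1-1/\cosh(\tau^2)\}$. For $\tau=0.5$, $1$ and $1.5$, standard errors are multiplied by $2.13$, $1.26$ and $1.06$ in the RR model, and by $5.73$, $1.69$ and $1.12$ in the RD model. With a good risk score the cost is modest, even though the data contain no information about the prevalence.

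\section{Discussion}\label{sec:discuss}

An analyst who reports a common odds ratio assumes that the covariates do not modify it. We have shown that the same assumption on any collapsible scale makes that measure estimable from the same data, provided that the covariates predict the outcome sufficiently. The unconstrained likelihood, double robustness and local efficiency that \citet{rrw} obtained for cohorts all have case-control counterparts.

The effect model matters more here than in a cohort, because an intercept is an extrapolation and not an average. If two strata have relative risks $\psi,\psi'$ and baseline risks in the ratio $1:k$, then the reciprocal of the estimator in \eqref{eq:wald} converges to
\[
\frac1\psi+\frac{1}{k-1}\Big(\frac1\psi-\frac1{\psi'}\Big).
\]
This formula is free of the prevalence and can be used for sensitivity analysis. It shows that strong risk factors limit bias as well as variance. With enough strata \eqref{eq:big} is testable, but the choice of scale cannot be fully verified. In particular, if it is the OR that is constant, then $\dot\xi=\dot\zeta=0$ and the intercept is the OR, just as for a constant RR and a vanishingly rare disease.

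Our estimation theory is asymptotic, and it covers a single binary exposure without matching. For matched designs, time-varying exposures and misclassified outcomes we have established identification only.

\clearpage
\begin{center}{\Large Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{thm:form}}

Dividing \eqref{eq:form} by $\psi\cdot\OR$ shows that interchanging the two exposure groups preserves its form, with
\begin{equation}\label{eq:swap}
(\psi,\mu,\nu)\ \longmapsto\ (1/\psi,\,-\mu/\psi,\,-\nu/\psi).
\end{equation}
This transformation also preserves the conditions on $\mu$ and $\nu$.

\medskip\noindent\emph{Sufficiency.} The conditions give $\mu,\nu\ge0$ for $\psi\geq1$ and $\mu,\nu\le0$ for $\psi\le1$. So any solution of \eqref{eq:form} lies on the same side of $1$ as the OR. On $[1,\infty)$ the functions $\mu,\nu$ are nondecreasing with a continuous sum, and hence are continuous. The right side of \eqref{eq:form} thus increases continuously and strictly from $1$ to $\infty$. This gives a unique solution if $\OR\geq1$, and \eqref{eq:swap} covers $\OR<1$. By \eqref{eq:line} the level sets of $\psi$ are convex.

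\medskip\noindent\emph{Necessity.} A nonempty level set of $M$ is convex and meets each vertical line at most once, so it lies in a line. If it contains $(p_0,p_1)$, then by strict monotonicity, continuity and the intermediate value theorem it meets every vertical line near $p_0$. It therefore contains no endpoint. Being closed in the open square, it is a full chord of the square. One of these chords is the diagonal, and each of the others lies strictly on one side of it.

A chord above the diagonal joins points $(0,a)$ and $(b,1)$ with $0\le a<1$ and $0<b\le1$. It has equation \eqref{eq:line} with $\nu=a/(1-a)\geq0$ and $\mu=(1-b)/b\geq0$, not both zero. Label it by $\psi=1+\mu+\nu$. For each $z>0$ it meets the ray $1-p_1=zp_0$ inside the square, at
\[
p_0=1/\{1+\mu+z(1+\nu)\}.
\]
For $z=1$ this is $p_0=1/(1+\psi)$. Since the chords partition the upper triangle, each $\psi>1$ labels exactly one of them. This defines $\mu(\psi)$ and $\nu(\psi)$. Distinct chords are disjoint, so $(\mu-\mu')+z(\nu-\nu')\ne0$ for all $z>0$. Hence $\mu-\mu'$ and $\nu-\nu'$ cannot have opposite signs, and both functions are nondecreasing in $\psi$.

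Reflection and \eqref{eq:swap} give the corresponding statements below the diagonal. Finally, the value of $M$ on the chord $\psi$ is $M\{1/(1+\psi),\psi/(1+\psi)\}$. This is continuous and injective in $\psi$, and is larger for $\psi>1$ than at $\psi=1$. It is therefore strictly increasing. \qed

\section{Proof of Theorem \ref{thm:ident}}

Let $T_k$ be the map of the square that multiplies both odds by $k$. It preserves the OR, and hence the sign of $\psi-1$.

\begin{lemma}\label{lem:cross}
Fix a collapsible measure, $k\ne1$ and $\psi\neq1$. For any $\psi'$, at most one point of the contour $\psi$ is sent by $T_k$ into the contour $\psi'$.
\end{lemma}

\begin{proof}
Suppose there are two. By \eqref{eq:swap} we may take $\psi,\psi'>1$. Exchanging the two contours if necessary, we may take $k>1$. Write $\mu'=\mu(\psi')$ and $\nu'=\nu(\psi')$. Subtracting the two instances of \eqref{eq:form} gives, at both points,
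\[
(\psi-\psi')+(\mu-k\mu')\,o_1+(\nu-\nu'/k)/o_0=0 .
\]
The contour has positive slope, so between the two points $o_1$ and $1/o_0$ move strictly in opposite directions. Hence $\mu-k\mu'$ and $\nu-\nu'/k$ have a common sign $\varepsilon\in\{-1,0,1\}$, and $\psi-\psi'$ has sign $-\varepsilon$.

If $\varepsilon=1$, then $\psi<\psi'$ and so $\mu\le\mu'\le k\mu'$, a contradiction. If $\varepsilon=-1$, then $\psi>\psi'$ and so $\nu\ge\nu'\ge\nu'/k$, a contradiction. If $\varepsilon=0$, then $\psi=\psi'$, $\mu=k\mu$ and $\nu=\nu/k$. This forces $\mu=\nu=0$ and $\psi=1$, again a contradiction.
\end{proof}

Let $P'$ be a population in the model with the same case and control laws as $P$. It has the same null sets as $P$, and its odds are $ko_a(V)$ for some $k$. For almost every $w$, the law of $(p_0,p_1)$ given $W=w$ is carried by points of the contour $\psi(w)$ that $T_k$ sends into the contour $\psi'(w)$. On $\mathcal E$ there are at least two such points, so $k=1$ by the lemma. This proves (a).

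The same argument with $k=k(w)$ proves (c) where $\psi(w)\neq1$. Where $\psi(w)=1$, invariance of the OR gives $\psi'(w)=1$. This also proves the ``if'' part of (b).

For the rest of (b), suppose that $P(\mathcal E)=0$ and $P(\psi\ne1)>0$. On $\{\psi\neq1\}$ both risks are functions of $W$, so every $k$ gives a population in the model. At such a point, \eqref{eq:form} shows that $T_k$ preserves $\psi$ only if
\[
(k-1)\{\mu o_1-\nu/(ko_0)\}=0 .
\]
This holds for at most one $k\ne1$. Hence $k=2$ or $k=3$ changes $\psi$ on a set of positive probability. \qed

\section{Proof of Theorem \ref{thm:bound}}

Let $R$ denote the square bracket in $S^*$. We have $r>m$ by \eqref{eq:cells}, and $E[R\mid A,V]=0$. Moreover
\[
E[R^2\mid V]=\pi_{10}u(1+u)+t^2(u-l)^2\pi_{01}r(1+r)=t\pi_{01}/\omega .
\]
This gives the formula for $\I$, which is nonsingular because $B$ is separating.

By \eqref{eq:inverse}, a sample law may be specified freely through $\eta$, the function $\phi$, and the law of $(A,V)$. If $\eta=\eta(\alpha,\lambda)$, then reweighting by $\lambda^Y$ gives a population in model \eqref{eq:model} with coefficient $\alpha$. Consider a smooth path of such sample laws, with bounded score $S$ and $\alpha$-velocity $d_\alpha$. The score of the two-sample experiment is $S-E[S\mid Y]$. For an RAL estimator, Le Cam's third lemma and $E[\chi\mid Y]=0$ give
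\begin{equation}\label{eq:lecam}
E[\chi S]=d_\alpha .
\end{equation}

Let $d$ be the velocity of a curve in the cone \eqref{eq:cone} through $\dot\eta$, and put $k=\omega B^TDd$. Then $d^TS^*=kR$ is the score of a perturbation that fixes the law of $(A,V)$ and moves $\log u$ and $\log r$ with velocities
\[
\delta_u=k(1+u),\qquad \delta_r=k\,t\,(u-l)(1+r).
\]
These velocities satisfy
\[
(r-m)u\,\delta_u+(u-l)r\,\delta_r=k/\omega=B^TDd,
\]
which is the linearization of \eqref{eq:big}. That equation and the value of $\delta_u-\delta_r$ determine $(\delta_u,\delta_r)$, since $(r-m)u+(u-l)r=ur+\psi>0$. Thus $d^TS^*$ is the score of the path in the model with $\eta$-velocity $d$ and $\phi$-velocity $\delta_u-\delta_r$. By \eqref{eq:lecam},
\begin{equation}\label{eq:grad}
E[\chi S^{*T}]\,d=d_\alpha .
\end{equation}

When both working models hold, this score is a sum of three scores from the union model. The first path moves $\eta$ alone, and preserves \eqref{eq:op}. The second moves $\phi$ with $\eta$, $\lambda$, $e$ and the sample law of $V$ fixed, and preserves \eqref{eq:ps}. The third moves only $Q(A=1\mid V)$, so as to cancel the change in it caused by the second, and preserves \eqref{eq:op}. Since \eqref{eq:lecam} is linear, regularity in the union model suffices for \eqref{eq:grad}.

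If $\dot\alpha\ne0$, the available $d$ form the column space of $F$. If $\dot\alpha=0$, they include $(a,c\lambda a,(1-c)a/\lambda)$ for every $a$ and every $\lambda>0$. These vectors span the whole space, because $1$, $\lambda$ and $1/\lambda$ are linearly independent functions. In both cases $E[\chi S^{*T}]F=\Pi F$, where $\Pi$ extracts the $\alpha$-block. Projecting $\chi$ on $F^TS^*$ gives
\[
\var(\chi)\succeq\Pi F(F^T\I F)^{-1}F^T\Pi^T ,
\]
as claimed. \qed

\section{Proof of Theorem \ref{thm:dr}}

\noindent\emph{Proof of \eqref{eq:bias}.} By \eqref{eq:cells},
\[
\frac{E[R(\dot\eta;\vt)\mid V]}{\pi_{01}}=t(r-m)(u-\tilde u)+\tilde t\,\{(\tilde u-\tilde l)r+\tilde l\tilde r-\psi-m\tilde u-l\tilde r\}.
\]
On substituting $\psi=ur-mu-lr$, the term in braces becomes $-(r-m)(u-\tilde u)+(l-\tilde l)(r-\tilde r)$. Replacing $\dot\eta$ by $\eta$ adds $\tilde t\tilde B^T(b_{\dot\eta}-b_\eta)$. The identity holds for arbitrary functions $\tilde u,\tilde r,\tilde t,\tilde l$ of $V$.

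\medskip\noindent\emph{Preliminaries.} Under $Q_n$,
\[
\frac{e}{1-e}=\frac{\pi_{10}+\lambda_n\pi_{11}}{\pi_{00}+\lambda_n\pi_{01}}\in[\sigma,1/\sigma],
\]
and $1+\nu$ lies between $1$ and $\psi$. Hence $t$, and by \eqref{eq:cells} also $r-m$, are bounded away from $0$ and $\infty$, whatever the value of $\lambda_n$. Convergence in total variation implies that the cell probabilities of $Q_n$ and of $Q$ differ by $o(1)$ in $L_1(Q_n)$. So these bounds, equations \eqref{eq:big}, \eqref{eq:cells} and \eqref{eq:bias}, and the correct working model all pass to $Q$, with $t$ defined by \eqref{eq:cells}.

Every function $f_\tau$ averaged below is bounded and is Lipschitz in a parameter $\tau$ ranging over a compact box, uniformly in the observation. Apply the bracketing maximal inequality \citep[Example 19.7 and Corollary 19.35]{vdv} to cases and controls separately. It gives
\begin{equation}\label{eq:ep}
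E\sup_\tau|(\Pn-Q_n)f_\tau|\le Cn^{-1/2},\qquad E\sup_{|\tau-\tau_0|\le\delta}|(\Pn-Q_n)(f_\tau-f_{\tau_0})|\le C\delta n^{-1/2},
\end{equation}
with $C$ independent of $n$. In particular $\Pn f_\tau\to Ef_\tau$ uniformly in probability. Write $\vt_{jn}$ for the true parameter of the correct model.

\medskip\noindent\emph{The odds product fit.} Suppose that model 1 is correct. By the information inequality, any maximizer of $E\ell$ reproduces $u$ and $r$ almost surely. It therefore satisfies $\beta^TZ=\dot\beta^TZ$ and $B^T(b_\eta-b_{\dot\eta})=0$, and so equals $\vt_1^*$. Hence $\widehat\vt_1\to\vt_1^*$ in probability.

If the score in a direction $(d_\eta,d_\beta)$ vanishes, then so do the derivatives of $u$ and $r$ in that direction. Differentiating \eqref{eq:op} and \eqref{eq:big} gives $Z^Td_\beta=0$ and $B^TDd_\eta=0$, so the direction is zero. Thus $H_1$ is nonsingular. The score at $\vt_{1n}$ has mean zero under $Q_n$, and the limiting Hessian is $-H_1$. Taylor expansion of the score equation and \eqref{eq:ep} give, with $j=1$,
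\begin{equation}\label{eq:first}
\widehat\vt_j-\vt_{jn}=(\Pn-Q_n)H_j^{-1}S_j+o_p(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{The propensity score fit.} Regard $\Gamma(\vt_2):z\mapsto G(\vt_2)e^{iz^TV}$ as an element of the real Hilbert space of $\mathbb C^2$-valued functions that are square integrable under the standard normal law. The criterion in Step 2 is $\|\Pn\Gamma\|^2$. For a bounded Hilbert-valued $f$, independence gives
\begin{equation}\label{eq:hilbert}
E\|(\Pn-Q_n)f\|^2\le n^{-1}\sup\|f\|^2 .
\end{equation}
Together with the Lipschitz property, this shows that $\Pn\Gamma$ and its derivative converge uniformly in probability to $E\Gamma$ and its derivative. By uniqueness of Fourier transforms, $E\Gamma=0$ if and only if $E[G\mid V]=0$ almost surely, and likewise for directional derivatives.

Suppose that model 2 is correct. Direct calculation gives
\begin{align*}
(-u,\ 1)\,E[G(\vt_2)\mid V]&=\tilde t\,\pi_{01}B^T(b_{\dot\eta}-b_{\eta_2}),\\
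(1,\ 0)\,E[G(\vt_2)\mid V]&=\pi_{10}(1-\tilde t/t)\qquad\text{if }\eta_2=\dot\eta .
\end{align*}
If $E\Gamma=0$, the first line forces $\eta_2=\dot\eta$, and the second then forces $\gamma=\dot\gamma$. Hence $\widehat\vt_2\to\vt_2^*$ in probability. Let $\Lambda$ be the derivative of $E\Gamma$ at $\vt_2^*$. If $\Lambda$ annihilates $(d_\eta,d_\gamma)$, differentiating the two lines gives first $B^TDd_\eta=0$ and then $X^Td_\gamma=0$. So $H_2=\Lambda^\dagger\Lambda$ is nonsingular, where $\dagger$ denotes the adjoint.

The first-order condition for $\widehat\vt_2$ can be written as
\[
\{\Lambda+o_p(1)\}^\dagger\big[\Pn\Gamma(\vt_{2n})+\{\Lambda+o_p(1)\}(\widehat\vt_2-\vt_{2n})\big]=0 .
\]
Since $Q_n\Gamma(\vt_{2n})=0$, \eqref{eq:hilbert} gives $\Pn\Gamma(\vt_{2n})=(\Pn-Q_n)\Gamma(\vt_2^*)+o_p(n^{-1/2})$, which is $O_p(n^{-1/2})$. As $S_2=-\Lambda^\dagger\Gamma(\vt_2^*)$, this proves \eqref{eq:first} with $j=2$.

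\medskip\noindent\emph{Consistency.} The fit of the other model converges to $\vt^*_{3-j}$, by uniform convergence and (C3). At $\vt^*$ both products in \eqref{eq:bias} vanish. Hence \eqref{eq:loss} converges uniformly to a constant plus
\[
\tfrac12E\big[\tilde\omega\,\tilde t\,\pi_{01}\{\tilde B^T(b_\eta-b_{\dot\eta})\}^2\big].
\]
Because $\tilde B$ is separating, $\dot\eta$ is the unique minimizer and $J$ is nonsingular. Thus $\widehat\eta\to\dot\eta$ in probability, and $\Pn U(\widehat\eta;\widehat\vt)=0$ with probability tending to one.

\medskip\noindent\emph{Asymptotic normality.} By \eqref{eq:ep},
\[
0=(\Pn-Q_n)U(\dot\eta;\vt^*)+Q_nU(\widehat\eta;\widehat\vt)+o_p(n^{-1/2}).
\]
By \eqref{eq:bias} applied to $Q_n$,
\begin{equation}\label{eq:zero}
E_{Q_n}[R(\eta_n;\vt)\mid V]=0\qquad\text{whenever }\vt_j=\vt_{jn},\text{ for every }\vt_{3-j}.
\end{equation}
In $Q_nU(\widehat\eta;\widehat\vt)$ we may therefore subtract from the factor $R$ its value at $(\eta_n,\vt_{jn},\widehat\vt_{3-j})$. Since $R$ is smooth, the mean value theorem gives
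\[
Q_nU(\widehat\eta;\widehat\vt)=-\{J+o_p(1)\}(\widehat\eta-\eta_n)+\{K_j+o_p(1)\}(\widehat\vt_j-\vt_{jn}).
\]
Combining these displays with \eqref{eq:first} yields the stated expansion. The function $\chi$ is bounded, so Lindeberg's theorem for the two independent samples gives the limit $N(0,\Sigma)$.

\medskip\noindent\emph{Variance estimation.} Differentiating \eqref{eq:zero} in $\vt_{3-j}$ shows that the integrand of $K_{3-j}$ has mean zero under $Q_n$ at $(\eta_n,\vt_{jn},\vt_{3-j})$, for every $\vt_{3-j}$. By \eqref{eq:ep} and the root-$n$ consistency of $\widehat\eta$ and $\widehat\vt_j$, it follows that $\widehat K_{3-j}=O_p(n^{-1/2})$. The matrix $\widehat H_{3-j}$ is positive semidefinite and $\widehat S_{3-j}$ is bounded. So the corresponding term of $\widehat\chi$ is $O_p(n^{-1/4})$, uniformly in the observation. All other factors converge uniformly to their limits. Hence $\sup|\widehat\chi-\chi|\to0$ in probability, and the pooled covariance converges to $\Sigma$. \qed

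\section{Proof of Theorem \ref{thm:eff}}

We first show that in both cases
\begin{equation}\label{eq:lin}
\widehat\eta-\eta_n=(\Pn-Q_n)\I^{-1}S^*+o_p(n^{-1/2}).
\end{equation}
If both models are correct, then (C3) was verified in the preceding proof. Moreover $K_1=K_2=0$ by \eqref{eq:bias}, $U=S^*$ and $J=\I$. So \eqref{eq:lin} follows from Theorem~\ref{thm:dr}.

In the cross-fitted case, the fitted functions converge in $L_2(Q_n)$ to the true functions of $Q$. By Markov's inequality given the training folds, they also converge in the empirical norm. The criterion \eqref{eq:loss} and its first two derivatives in $\eta$ are Lipschitz in the fitted values. They therefore converge uniformly to their population versions at the true functions. As before $\widehat\eta$ is consistent, and the limiting Hessian at $\dot\eta$ is $\I$, because $E[R\mid V]=0$ there.

Given the training folds, the mean of $U$ at $\eta_n$ over an evaluation fold is $o_p(n^{-1/2})$, by \eqref{eq:bias} and the Cauchy--Schwarz inequality. Rounding of the fold sizes contributes only $O(n^{-1})$. The centered average of $U-S^*$ is $o_p(n^{-1/2})$ by Chebyshev's inequality. Taylor expansion of the first-order condition now gives \eqref{eq:lin}.

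Next let $d_0=(0,-\dot\xi,\dot\zeta)$. At the truth, \eqref{eq:cells} gives
\[
E[YR\mid V]=t\pi_{01}\{u(r-m)-r(u-l)\}=t\pi_{01}(lr-mu)=t\pi_{01}B^TDd_0 .
\]
Hence $E[YS^*]=\I d_0$. The $\alpha$-block of $\I^{-1}S^*$ thus has mean zero given $Y$, and its pooled within-group variance is the $\alpha$-block of $\I^{-1}$. This equals the bound whenever $F$ is square and invertible, as it is at the null and for a constant RR.

Finally let the population be fixed, with $\dot\alpha\ne0$. Near $\dot\eta$ the cone is a smooth embedded manifold whose tangent space is the column space of $F$. Also $\widehat J\to\I$ in probability. By the delta method, the projection of $\widehat\eta$ has influence function $F(F^T\I F)^{-1}F^TS^*$. The vector $d_0=-\lambda\,\partial\eta/\partial\lambda$ lies in the column space of $F$, so the covariance of this influence function with $Y$ is again $d_0$. Its $\alpha$-block therefore has mean zero given $Y$, and its variance is the bound. \qed

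\section{Proof of Theorem \ref{thm:links}}

At the null let $q=Q(Y=1\mid V)$ and $z(V)=\operatorname{logit}q$, which is bounded. For each real $b$, the population with $\lambda=e^b$ is null and has baseline log odds $z(V)+b$. Move $\alpha$ with unit velocity, holding fixed $\lambda$, the baseline risk and the sample law of $(A,V)$. The score of this path is $A(Y-q)\,h\{z(V)+b\}$. If an RAL estimator exists, then \eqref{eq:lecam} gives
\[
E\big[\chi A(Y-q)\,h\{z(V)+b\}\big]=1\qquad\text{for all }b\in\mathbb R .
\]
Define the finite signed measure $\rho(C)=E[\chi A(Y-q)1\{-z(V)\in C\}]$, which has compact support. The display says that $h*\rho=1$. Hence $\rho\ne0$ and $h'*\rho=0$.

Let $k$ be a Schwartz function with integral one and compactly supported Fourier transform, and put $f=h'*k$. Then $f$ is bounded, $f*\rho=0$, and $f$ tends to zero at one end of the line by dominated convergence. As tempered distributions, $\widehat\rho\,\widehat f=0$. Now $\widehat f$ has compact support and $\widehat\rho$ is a nonzero entire function, so the support of $\widehat f$ is finite. Hence $f(z)=\sum_jc_j(z)e^{i\tau_jz}$, with finitely many distinct real $\tau_j$ and polynomials $c_j$.

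Suppose that $f\ne0$, and let $N$ be the largest degree of the $c_j$. The average of $|f(z)/z^N|^2$ over long intervals at either end tends to the sum of the squared moduli of the coefficients of $z^N$, which is positive. This contradicts the decay of $f$, so $f=0$. Rescaling $k$ to an approximate identity gives $h'=0$, contrary to assumption.

It remains to check the two links. For the complementary log-log link, $h(z)=(1+e^{-z})\log(1+e^z)$. So $h'(z)=1-e^{-z}\log(1+e^z)$, which lies in $(0,1)$ and tends to zero as $z\to-\infty$. For the probit link, let $\Phi$ be the standard normal distribution function and write $z=\operatorname{logit}\Phi(y)$. Then $h=dz/dy=\Phi'(y)/\{\Phi(y)\Phi(-y)\}$, and
\[
h'(z)=\frac{d\log h}{dy}=-y-\frac{\Phi'(y)}{\Phi(y)}+\frac{\Phi'(y)}{\Phi(-y)} .
\]
This is continuous, and it tends to zero at both ends by the Mills ratio expansion. It is not identically zero, because $h$ is unbounded. \qed

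\end{document}
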